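# A NOTE ON METROPOLIS–HASTINGS KERNELS WITH FINITELY MANY DETERMINISTIC PROPOSALS

Claude

*Autonomous unpublished manuscript*

A sampler that mixes $k$ deterministic proposals can reach only countably many states from its starting point. This note determines how efficient it can be, for all square integrable functions at once, relative to a given reversible kernel with a transition density on a nonatomic standard Borel space. Efficiency is measured by Dirichlet forms. For $k\ge3$, the supremum over samplers that move no more often than the given kernel is $1-2\sqrt{k-1}/k$, whatever that kernel is. For finitely many prescribed functions, the increase in asymptotic variance can be held to the factor $k/(k-2)$, up to an arbitrarily small error, and no smaller factor works in general. These proposals depend on the target and are not explicit. If the proposals are to replace a symmetric proposal density for all targets that are constant on the cells of an arbitrarily fine partition, the best efficiency that can be guaranteed tends to $1/2$ as $k$ grows.

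*AMS subject classifications.* 60J05, 65C05, 05C48.
*Key words and phrases.* Markov chain Monte Carlo, involutions, mixture kernels, asymptotic variance, spectral sparsification.

## 1. Introduction

A deterministic proposal for the Metropolis–Hastings algorithm is a measurable involution $T$ of the state space $(E,\mathscr E)$, the candidate at $x$ being $T(x)$. Tierney (1998) characterizes the acceptance probabilities that make such a proposal reversible with respect to a target $\pi$. He also compares mixtures of kernels through their asymptotic variances. An equal mixture of $k$ deterministic proposals has the transition kernel

$$
A(x,dy)=\frac1k\sum_{i=1}^k\big[\alpha_i(x)\delta_{T_i(x)}(dy)+(1-\alpha_i(x))\delta_x(dy)\big].\tag{1}
$$

Throughout, $E$ is standard Borel and $\pi$ has no atoms. A chain with kernel (1) stays in a countable set determined by its initial state, so it is not $\pi$-irreducible. Involutions are usually applied on an enlarged space instead, with a continuous auxiliary variable that is repeatedly redrawn [Neklyudov, Welling, Egorov and Vetrov (2020), Andrieu, Lee and Livingstone (2020)]. Asymptotic variances, however, are defined without irreducibility. One can therefore ask how much must be lost when a continuous proposal is replaced by $k$ deterministic ones on the original space.

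For a kernel $H$ that is reversible with respect to a sigma-finite measure $\lambda$, and functions in $L^2(\lambda)$, write

$$
D_H(g)=\langle g,(I-H)g\rangle,\qquad
N_H(f)^2=\sup_g\{2\langle f,g\rangle-D_H(g)\}=\lim_{s\uparrow1}\langle f,(I-sH)^{-1}f\rangle .
$$

Both $D_H^{1/2}$ and $N_H$ satisfy the triangle inequality, and $D_H(g)\le2\|g\|^2$. If $\lambda=\pi$ and $f$ is in the space $L_0^2(\pi)$ of mean zero functions, then the asymptotic variance of the stationary chain is $v(f,H)=2N_H(f)^2-\|f\|^2$ [Kipnis and Varadhan (1986)]. The *efficiency* $e(A,P)$ of $A$ relative to $P$ is the largest $c$ with $D_A\ge cD_P$. By duality, $e(A,P)\ge c>0$ if and only if

$$
v(f,A)+\|f\|^2\le c^{-1}\big(v(f,P)+\|f\|^2\big)\qquad\text{for all }f\in L_0^2(\pi).
$$

Let $m_H(x)=H(x,E\setminus\{x\})$. The kernel $H$ has *at most $k$ destinations* if each $H(x,\cdot)$ is carried by $x$ and at most $k$ other points. A reversible kernel $P$ *has a density* if, for almost all $x$,

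$$
P(x,dy)=p(x,y)\pi(dy)+(1-m(x))\delta_x(dy)\tag{2}
$$

with $m(x)>0$. This covers reversible Metropolis–Hastings kernels whose target and proposal have a common dominating measure, provided almost no state is absorbing. Finally, put

$$
\rho_k=2\sqrt{k-1}/k .
$$

The first aim of this note is to show that, for $k\ge3$ and every $P$ with a density,

$$
\sup e(A,P)=1-\rho_k .\tag{3}
$$

The supremum is over reversible $A$ with at most $k$ destinations and $m_A\le m_P$, and it is approached by kernels of the form (1). No spectral gap or smoothness is assumed. For a finite list of functions given in advance, the sharp general factor for $v$ is $k/(k-2)$.

The second aim is to treat proposals that may not depend on the target. For symmetric proposal densities, and targets that are constant on small cells, the limiting efficiency is then $1/2$ instead of $1$. In even dimensions, four explicit maps come within a dimension-free factor of the Gaussian random walk sampler for targets with a Lipschitz log density.

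## 2. A Markov chain on a tree

Let $k\ge3$ and let $J$ be a transition kernel that is reversible with respect to a sigma-finite measure $\lambda$. Let $\Gamma$ be the group with identity $o$ generated by $a_1,\dots,a_k$, subject only to $a_i^2=o$. Joining $u$ to each $ua_i$ makes $\Gamma$ a $k$-regular tree. Write $|u|$ for the distance from $u$ to $o$, and $u^-$ for the neighbor of $u\ne o$ that is closer to $o$.

Let $\Lambda$ be the measure on $\Omega=E^\Gamma$ under which $\omega_o$ has distribution $\lambda$ and each further $\omega_u$ is drawn independently from $J(\omega_{u^-},\cdot)$. By reversibility, any other choice of root gives the same measure. So the involutions $(\tau_i\omega)_u=\omega_{a_iu}$ preserve $\Lambda$. Put $U_iF=F\circ\tau_i$ and $B=k^{-1}\sum U_i$.

**PROPOSITION 1.** *For $F\in L^2(\Lambda)$, let $f(\omega_o)$ be the conditional expectation of $F$ given $\omega_o$, and let $D^*(F)=D_J(f)+\|F-f(\omega_o)\|^2$. Then*

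$$
(1-\rho_k)D^*(F)\le D_B(F)\le(1+2/\sqrt k)D^*(F).\tag{4}
$$

*Moreover, for $h\in L^2(\lambda)$,*

$$
N_B(h(\omega_o))^2=\frac{k}{k-2}N_J(h)^2-\frac1{k-2}\|h\|^2 .\tag{5}
$$

**PROOF.** For a nonempty finite subtree $V$, let $L_V$ consist of the functions in $L^2(\Lambda)$ that depend only on the coordinates in $V$. Let $K$ be the closed span of the spaces $L_{\{u\}}$. It contains $L_{\{o\}}$ and is invariant under each $U_i$. Both $D_B$ and $D^*$ therefore split over $K\oplus K^\perp$, and it is enough to prove (4) on each summand.

Consider $K^\perp$ first. For $V$ with at least two vertices, let $L_V^0$ be the subspace of $L_V$ orthogonal to $L_{V'}$ for all proper subtrees $V'$ of $V$. Suppose $W$ is a subtree and $V\not\subset W$. By the Markov property, projection onto $L_V$ maps $L_W$ into $L_{V'}$, where $V'$ is $V\cap W$ or, if this is empty, the vertex of $V$ nearest to $W$. Hence $L_V^0\perp L_W$. It follows that the spaces $L_V^0$ are orthogonal to each other and to $K$. By induction on the size of $V$, they span $K^\perp$. Also $U_iL_V^0=L_{a_iV}^0$.

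For $F=\sum F_V\in K^\perp$, define $\psi\ge0$ by $\psi(u)^2=\sum_{V\ni u}\|F_V\|^2/\#V$. Then $\sum\psi(u)^2=\|F\|^2$, and the Cauchy–Schwarz inequality gives

$$
|\langle F,BF\rangle|\le\frac1k\sum_i\sum_V\|F_V\|\,\|F_{a_iV}\|\le\frac1k\sum_i\sum_u\psi(u)\psi(a_iu)\le\rho_k\|F\|^2 .
$$

The last step uses the fact that simple random walk on the $k$-regular tree has norm $\rho_k$ [Kesten (1959)]. Since $D^*(F)=\|F\|^2$ on $K^\perp$, (4) holds there.

Next consider $K$. For $u\ne o$, let $K_u$ be the closure of the set of functions $h(\omega_u)-Jh(\omega_{u^-})$ with $h\in L^2(\lambda)$. These functions have conditional mean zero given all coordinates other than those of $u$ and its descendants. Thus $K=L_{\{o\}}\oplus\bigoplus_{u\ne o}K_u$. The operator $U_i$ preserves $L_{\{o\}}\oplus K_{a_i}$, and it maps $K_u$ onto $K_{a_iu}$ when $u\ne o,a_i$.

Write $F=f+\sum d_u$ in this decomposition. Put $x_u=\|d_u\|$, $X=\sum x_u^2$ and $D_i=D_{U_i}$. Then

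$$
kD_B(F)=\sum_i\big[D_i(f+d_{a_i})-x_{a_i}^2\big]+kX-R,\qquad |R|\le\sum_i\sum_{u\ne o,a_i}x_ux_{a_iu}.
$$

Fix $t>1$ and let $\theta=t+(k-1)/t$. For each pair $u$, $u'=a_iu$ with $|u'|=|u|+1$, use $2x_ux_{u'}\le x_u^2/t+tx_{u'}^2$. Every $u\ne o$ has $k-1$ longer partners, and it has a shorter partner in the sum only if $|u|\ge2$. Hence $|R|\le\theta X-t\sum_ix_{a_i}^2$, and so

$$
\begin{aligned}
kD_B(F)&\ge\sum_i\big[D_i(f+d_{a_i})+(t-1)x_{a_i}^2\big]+(k-\theta)X,\\
kD_B(F)&\le\sum_i\big[D_i(f+d_{a_i})-(t+1)x_{a_i}^2\big]+(k+\theta)X .
\end{aligned}
$$

Now $D_i(f)=D_J(f)$, so $|D_i(f+d_{a_i})^{1/2}-D_J(f)^{1/2}|\le\sqrt2\,x_{a_i}$. Applying $(y+\sqrt2x)^2\le\frac{t+1}{t-1}y^2+(t+1)x^2$ in both directions gives

$$
\frac{t-1}{t+1}D_J(f)+\Big(1-\frac\theta k\Big)X\le D_B(F)\le\frac{t+1}{t-1}D_J(f)+\Big(1+\frac\theta k\Big)X .
$$

On the left take $t=\sqrt{k-1}$. Then $\theta/k=\rho_k$ and $(t-1)/(t+1)\ge(t-1)^2/(t^2+1)=1-\rho_k$. On the right take $t=1+\sqrt k$, which makes both coefficients equal to $1+2/\sqrt k$. This proves (4).

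For (5), let $W_n$ be simple random walk on $\Gamma$ started at $o$. Then

$$
\langle h(\omega_o),B^nh(\omega_o)\rangle=\mathrm E\langle h,J^{|W_n|}h\rangle .
$$

For $0<s<1$ one has $\sum_ns^n\Pr(W_n=u)=G(s)\phi(s)^{|u|}$, where $G(s)\uparrow(k-1)/(k-2)$ and $\phi(s)\uparrow1/(k-1)$ as $s\uparrow1$ [Woess (2000), Section 1]. There are $k(k-1)^{j-1}$ vertices at distance $j\ge1$ from $o$. With $z=(k-1)\phi(s)<1$, summation gives

$$
\langle h(\omega_o),(I-sB)^{-1}h(\omega_o)\rangle=\frac{G(s)}{k-1}\big[k\langle h,(I-zJ)^{-1}h\rangle-\|h\|^2\big].
$$

Letting $s\uparrow1$ gives (5). $\square$

When $J$ is independent sampling, the lower bound in (4) is the known spectral bound for Bernoulli shifts [see Lyons and Nazarov (2011)]. The treatment of $K^\perp$ adapts the argument for that case. For general $J$ the error in (4) is relative to $D_J$, so the bound remains informative however slowly $J$ mixes.

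## 3. Replacing a transition density

The involutions $\tau_i$ act on $\Omega$ and have to be moved to $E$. In what follows, a *partition* is a countable measurable partition, up to a null set, into cells of finite positive measure. For a function $g$, let $\bar g$ be its average over each cell and let $\tilde g=g-\bar g$. The first lemma shows that a kernel with a density is nearly insensitive to how $\tilde g$ is arranged within small cells.

**LEMMA 2.** *Let $H(x,dy)=p(x,y)\lambda(dy)+(1-m(x))\delta_x(dy)$ be reversible with respect to a sigma-finite $\lambda$, and let $\delta>0$. Every partition has a refinement such that*

$$
\int|p(x,y)-p(x',y)|\,\lambda(dy)\le\delta\tag{6}
$$

*whenever $x$ and $x'$ are in the same cell. For any partition satisfying (6) and all $g\in L^2(\lambda)$,*

$$
\Big|D_H(g)-D_H(\bar g)-\int m\tilde g^2\,d\lambda\Big|\le4\sqrt\delta\,\big(D_H(\bar g)+\|\tilde g\|^2\big).
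$$

**PROOF.** The map $x\mapsto p(x,\cdot)$ is measurable into the separable space $L^1(\lambda)$, which gives the refinement. Expanding $D_H(\bar g+\tilde g)$ shows that the difference to be bounded equals

$$
\iint\tilde g(x)\chi(x,y)p(x,y)\,\lambda(dx)\lambda(dy),\qquad \chi(x,y)=2(\bar g(x)-\bar g(y))-\tilde g(y).
$$

Let $\bar p(x,y)$ be the average of $p(\cdot,y)$ over the cell of $x$. Since $\chi$ depends on $x$ only through its cell, $\iint\tilde g(x)\chi\bar p=0$ and $\iint\chi^2\bar p=\iint\chi^2p$. So $p$ may be replaced by $p-\bar p$ in the display. We have $\int|p-\bar p|\,\lambda(dy)\le\delta$ and $|p-\bar p|\le p+\bar p$. By the Cauchy–Schwarz inequality, the absolute value of the integral is at most

$$
\sqrt\delta\,\|\tilde g\|\Big(2\iint\chi^2p\Big)^{1/2}\le\sqrt{2\delta}\,\|\tilde g\|\Big(2\sqrt{2D_H(\bar g)}+\|\tilde g\|\Big)\le4\sqrt\delta\,\big(D_H(\bar g)+\|\tilde g\|^2\big).\qquad\square
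$$

The second lemma identifies $\Omega$ with $E$ while respecting both the cells and a given set of allowed transitions.

**LEMMA 3.** *In the setting of Section 2, suppose $\lambda$ has no atoms. Let $\mathscr C$ be a partition, and let $S$ be a countable union of measurable rectangles that carries $\lambda(dx)J(x,dy)$. Then there is an isomorphism $\Phi$ of $(\Omega,\Lambda)$ onto $(E,\lambda)$, up to null sets, such that for almost all $\omega$ the points $\Phi(\omega)$ and $\omega_o$ are in the same cell and $(\Phi(\omega),\Phi(\tau_i\omega))\in S$ for all $i$.*

**PROOF.** Enumerate the rectangles. Let $\mathscr C_n$ be the partition generated by $\mathscr C$ and the sides of the first $n$ of them. Let $n(\omega)$ be the least $n$ such that the first $n$ rectangles cover all the pairs $(\omega_o,\omega_{a_i})$ and $(\omega_{a_i},\omega_o)$.

It suffices to find an isomorphism that keeps $\Phi(\omega)$ in the $\mathscr C_{n(\omega)}$-cell of $\omega_o$. Indeed, the first rectangle containing $(\omega_o,\omega_{a_i})$ has index at most $\min\{n(\omega),n(\tau_i\omega)\}$. It then contains $(\Phi(\omega),\Phi(\tau_i\omega))$ as well.

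Consider the sequences of functions $\phi_n\ge0$ on $E$ with $\sum\phi_n\le1$ and

$$
\int_C\phi_n\,d\lambda=\Lambda\{\omega:n(\omega)=n,\ \omega_o\in C\}\qquad\text{for all }n\text{ and all }C\in\mathscr C_n .
$$

They form a convex set that is compact in the product of the weak* topologies of $L^\infty(\lambda)$. It is nonempty, since it contains the conditional distribution of $n(\omega)$ given $\omega_o$. Integrating over the cells of $\mathscr C$ shows that each member has $\sum\phi_n=1$ almost everywhere.

Take an extreme point. Suppose that, for some $n<n'$ and $\kappa>0$, both $\phi_n$ and $\phi_{n'}$ exceed $\kappa$ on a set of positive measure. This set may be taken inside one cell of $\mathscr C_{n'}$. Split it into two parts of equal measure, and let $\chi$ be $\kappa$ on one part, $-\kappa$ on the other and zero elsewhere. Both perturbations $(\phi_n\pm\chi,\phi_{n'}\mp\chi)$ satisfy the constraints, which contradicts extremality.

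So the $\phi_n$ are the indicators of disjoint sets $E_n$ that cover $E$. For $C\in\mathscr C_n$, the sets $\{n(\omega)=n,\ \omega_o\in C\}$ and $E_n\cap C$ are nonatomic standard measure spaces of the same finite mass, and are therefore isomorphic. Joining these isomorphisms gives $\Phi$. $\square$

The extreme point argument is the one Lindenstrauss (1966) uses for Lyapunov's convexity theorem. The two lemmas and Proposition 1 combine to give the main construction.

**THEOREM 4.** *Let $P$ be a reversible kernel with a density as in (2), let $k\ge3$ and let $\varepsilon>0$. Let $S$ be a countable union of measurable rectangles outside which $p$ vanishes almost everywhere. Let $f_1,\dots,f_r\in L_0^2(\pi)$ have $v(f_j,P)<\infty$. Then there are involutions $T_1,\dots,T_k$, each satisfying detailed balance with the acceptance probability $\alpha_i=m$, such that the kernel (1) has the following properties.*

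(i) *$(x,T_i(x))\in S$ for all $i$ and almost all $x$.*

(ii) *$(1-\rho_k-\varepsilon)D_P\le D_A\le(1+2/\sqrt k+\varepsilon)D_P$ on $L^2(\pi)$.*

(iii) *$v(f_j,A)\le\dfrac k{k-2}\,v(f_j,P)+\varepsilon$ for $j=1,\dots,r$.*

**PROOF.** Let $\lambda(dx)=m(x)\pi(dx)$ and $J(x,dy)=p(x,y)\pi(dy)/m(x)$. Then $J$ is reversible with respect to $\lambda$, it has a density with respect to $\lambda$ and no diagonal part, and $D_J=D_P$ on $L^2(\pi)$. Choose a partition satisfying (6) for $J$, with $4\sqrt\delta\le1/2$, and take $\Phi$ from Lemma 3. Define $T_i=\Phi\tau_i\Phi^{-1}$ on an invariant set of full measure, and let $T_i$ be the identity elsewhere.

Each $T_i$ preserves $\lambda$, so the measure $\pi(dx)m(x)\delta_{T_i(x)}(dy)$ is symmetric. This is detailed balance. Property (i) holds by the choice of $\Phi$.

Let $g\in L^2(\lambda)$ and $F=g\circ\Phi$, and define $f$ as in Proposition 1. Since $\Phi$ preserves measure and cells,

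$$
\bar f=\bar g,\qquad\|\tilde f\|^2+\|F-f(\omega_o)\|^2=\|\tilde g\|^2 .
$$

Put $M=D_J(\bar g)+\|\tilde g\|^2$. Applying Lemma 2 to $g$ and to $f$ gives

$$
|D_J(g)-M|\le4\sqrt\delta\,M,\qquad|D^*(F)-M|\le4\sqrt\delta\,M .\tag{7}
$$

For $g\in L^2(\pi)$ we have $D_A(g)=D_B(F)$. So (ii) follows from (4) and (7) once $\delta$ is small enough.

For (iii), fix $j$ and let $h=f_j/m$. Since $D_P(g)\le2\int g^2d\lambda$ and $N_P(f_j)<\infty$, the test functions $g=\frac12h1_{\{m>1/n\}}$ show that $h\in L^2(\lambda)$. As $L^2(\pi)$ is dense in $L^2(\lambda)$,

$$
N_P(f_j)=N_J(h),\qquad N_A(f_j)=N_B(h\circ\Phi).
$$

Also $\int h^2d\lambda\ge\int f_j^2d\pi$. So (5) gives

$$
2N_B(h(\omega_o))^2-\int f_j^2\,d\pi\le\frac k{k-2}\,v(f_j,P).
$$

It remains to make $N_B(Z)$ small, where $Z=h\circ\Phi-h(\omega_o)$. The function $Z$ is orthogonal to all functions of the cell of $\omega_o$, and $\|Z\|\le2\|\tilde h\|$. Hence $\langle Z,g\circ\Phi\rangle\le2\|\tilde h\|\,\|\tilde g\|$. By (4) and (7), $D_B(g\circ\Phi)\ge\frac12(1-\rho_k)\|\tilde g\|^2$. Therefore

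$$
N_B(Z)^2\le\frac{8\|\tilde h\|^2}{1-\rho_k}.
$$

Refining the partition at the outset by level sets of the functions $f_j/m$ preserves (6) and makes this bound as small as required for all $j$. $\square$

Replacing $\alpha_i=m$ by the maximal acceptance probabilities preserves (i), (iii) and the lower bound in (ii), by Lemma 3 and Theorem 4 of Tierney (1998). In a separable metric space, $S$ may be any open set containing $\{p>0\}$. A sampler whose steps are shorter than a given length is thus replaced by another with that property.

If $P$ rejects with probability at least $\beta>\rho_k$ from every state, the theorem can be applied to $I+(P-I)/(1-\beta)$. This produces $k$ deterministic proposals with $v(f,A)\le v(f,P)$ for every $f\in L_0^2(\pi)$.

Brown (1966) shows that Markov operators on a nonatomic standard space are strong limits of averages of invertible measure preserving maps. Strong convergence does not control asymptotic variances or the number of maps. For independent sampling on the sphere, Lubotzky, Phillips and Sarnak (1986) attain the spectral gap $1-\rho_k$ with $k$ rotations, for certain $k$.

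The closest analogue of (ii) is the theorem of Batson, Spielman and Srivastava (2012) on finite graphs. They find a reweighted subgraph of average degree $k$ for which the ratio of the upper to the lower constant is $1+4\sqrt2/\sqrt k+O(1/k)$. Srivastava and Trevisan (2018) show that $4\sqrt2$ cannot be lowered below $4$, and ask whether $4$ can be reached. For small $\varepsilon$ the ratio in (ii) is $1+4/\sqrt k+O(1/k)$, with every degree at most $k$. The proof depends on the absence of atoms, so it does not answer their question for finite graphs.

The density assumption cannot simply be dropped, as a dimension-changing kernel in the sense of Green (1995) shows. Let $E$ be the disjoint union of $[0,1]$ and $[0,1]^2$, each with uniform mass $1/2$. With probability $\beta$, let $P$ draw from $\pi$. Otherwise let it move from $(u,w)$ to $u$, or from $u$ to $(u,W)$ with $W$ uniform. Suppose $A$ is reversible with finitely many destinations and $cD_P\le D_A\le CD_P$.

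Assign independent random signs to the dyadic intervals of length $2^{-n}$, and let $g$ be the sign of the interval containing $u$. Then $D_P(g)\le\beta$. Averaging over the signs and letting $n\to\infty$ shows that a stationary step of $A$ changes $u$ with probability at most $C\beta$. The points $(u,w)$ that are destinations of their own first coordinate form a null set. So, by stationarity and reversibility, $A$ almost never changes dimension without changing $u$. The function equal to $1$ on $[0,1]$ and $-1$ on $[0,1]^2$ therefore has $D_A\le2C\beta$, while $D_P\ge1$. Hence $c\le2C\beta$, which rules out (ii) when $\beta$ and $\varepsilon$ are small.

## 4. Optimality

The bounds in this section allow unequal and state-dependent mixing weights, and moves that preserve no measure. They also cover kernels formed from a single mixture proposal, which dominate mixtures of kernels by Proposition 5 of Tierney (1998). They rest on the fact that a reversible chain with few destinations must often retrace its steps.

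**LEMMA 5.** *Let $X_0,X_1,\dots$ be a stationary reversible chain whose kernel $A$ has at most $k$ destinations, and let $r_n=\Pr(X_n=X_0)$.*

(i) *If $k\ge2$ and $m_A=1$, then $\limsup r_n^{1/n}\ge\rho_k$.*

(ii) *If $k\ge3$ and $0<s<1$, then $\sum_{n\ge0}s^nr_n\ge\big(\frac{k-2}{k-1}+2(1-s)\big)^{-1}$.*

**PROOF.** Write $\pi$ for the stationary distribution and $a(x,y)=A(x,\{y\})$. Fix $s>0$ with $\sum s^nr_n<\infty$.

Keep a list of states, initially $(X_0)$. A step that stays in place leaves the list unchanged. A move to the next to last entry deletes the last entry, and any other move appends the new state. When the list has length one, $X_n=X_0$. Let $\zeta$ be the first positive time at which the list has length one, and for $y\ne x$ let

$$
u(x,y)=\mathrm E_x[s^\zeta;\ \zeta<\infty,\ X_1=y].
$$

Let $G(x)=\sum_ns^n\Pr_x(\text{the list has length one at time }n)$. Then $\int G\,d\pi\le\sum s^nr_n$, so $G$ is finite almost everywhere. The renewal equation gives

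$$
\gamma(x):=1/G(x)=1-sa(x,x)-\sum_{y\ne x}u(x,y)>0 .
$$

Let $\mu$ be the off-diagonal part of $\pi(dx)A(x,dy)$, and let $\bar m$ be its mass. Since $\mu$ is symmetric, $a(x,y)$ and $a(y,x)$ are both positive $\mu$-almost everywhere. A path counted in $u(x,y)$ first steps to $y$. It then makes any number of holds at $y$ and excursions from $y$ whose first step is not to $x$, and finally steps back to $x$. Summing the geometric series gives

$$
\frac{u(x,y)}{a(x,y)}\cdot\frac{\gamma(y)+u(y,x)}{a(y,x)}=s^2\qquad\mu\text{-almost everywhere}.
$$

Put $\bar\gamma=\int\gamma\,d\pi$ and $b=1-s(1-\bar m)$. The first factor has $\mu$-integral $b-\bar\gamma$. By the symmetry of $\mu$, the second has $\mu$-integral at most $k\bar\gamma+b-\bar\gamma$. The Cauchy–Schwarz inequality then yields

$$
s^2\bar m^2\le(b-\bar\gamma)\big(b+(k-1)\bar\gamma\big).\tag{8}
$$

In case (i), $\bar m=b=1$ and the right side of (8) is at most $k^2/(4(k-1))$. So $\sum s^nr_n$ can converge only if $s\le1/\rho_k$.

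In case (ii), $b\le1$ and $b^2-s^2\bar m^2\le2(1-s)$. So (8) gives

$$
(k-1)\bar\gamma\Big(\bar\gamma-\frac{k-2}{k-1}\Big)\le2(1-s).
$$

If the factor in parentheses is positive, then $(k-1)\bar\gamma\ge1$. In either case $\bar\gamma\le\frac{k-2}{k-1}+2(1-s)$. Finally, $\sum s^nr_n\ge1/\bar\gamma$ by Jensen's inequality. $\square$

**THEOREM 6.** *Let $A$ be reversible with respect to $\pi$, with at most $k$ destinations.*

(i) *If $k\ge2$, $P$ is reversible with a density and $m_A\le m_P$ almost everywhere, then $e(A,P)\le1-\rho_k$.*

(ii) *Let $k\ge3$ and $\varepsilon>0$. Partition $E$ into $L$ cells of equal probability and put $f_C=\sqrt L\,(1_C-1/L)$. If $L$ exceeds a bound depending only on $k$ and $\varepsilon$, then $v(f_C,A)\ge k/(k-2)-\varepsilon$ for some cell $C$.*

**PROOF.** For (i), suppose $D_A\ge cD_P$ with $c>0$. Then $\lambda=m_A\pi$ is not zero. On $\{m_A>0\}$, let $J(x,\cdot)$ be $A(x,\cdot)$ conditioned on moving. This kernel is reversible with respect to $\lambda$. Let $r_n$ be its stationary return probabilities.

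Take a refining sequence of finite partitions that separates points. For each, let $\xi$ assign independent random signs to the cells. Then $\mathrm E\langle\xi,J^n\xi\rangle/\lambda(E)$ is the probability that $X_0$ and $X_n$ share a cell, which tends to $r_n$ along the sequence. The expected spectral measures of $\xi$ therefore converge to a measure $\sigma$ on $[-1,1]$ with moments $\lambda(E)r_n$.

For a polynomial $\phi$, let $g=\phi(J)\xi$, extended by zero to $\{m_A=0\}$. These functions are uniformly bounded. Since $m_A\le m_P$,

$$
D_J(g)=D_A(g)\ge c\int g^2\,d\lambda-c\iint g(x)g(y)p(x,y)\,\pi(dx)\pi(dy).\tag{9}
$$

The expectation of $g(x)g(y)$ is a fixed finite linear combination of probabilities that independent $J$-chains started at $x$ and $y$ occupy the same cell at given times. As $\lambda$ is invariant and nonatomic, these probabilities tend to zero for almost all $(x,y)$. Taking expectations in (9) and using dominated convergence gives

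$$
\int(1-t-c)\phi(t)^2\,\sigma(dt)\ge0 .
$$

Since $\phi$ is arbitrary, $\sigma$ is carried by $[-1,1-c]$. Its odd moments are nonnegative, so $c\le1$ and $\sigma$ is carried by $[c-1,1-c]$. Hence $r_n\le(1-c)^n$, and Lemma 5(i) gives $c\le1-\rho_k$.

For (ii), let $r_n$ refer to $A$ itself. The average of $\langle f_C,A^nf_C\rangle$ over the cells is at least $r_n-1/L$. Since $1/(1-t)\ge s/(1-st)$ on $[-1,1]$ for $0<s<1$, Lemma 5(ii) gives

$$
\max_CN_A(f_C)^2\ge s\Big[\Big(\frac{k-2}{k-1}+2(1-s)\Big)^{-1}-\frac1{L(1-s)}\Big].
$$

Take $s$ close to one and then $L$ large, and use $v(f_C,A)\ge2N_A(f_C)^2-1$. $\square$

Part (i) and Theorem 4 prove (3). Since $\rho_2=1$, three is the least number of destinations that allows positive efficiency when $m_A\le m_P$. Under independent sampling each $f_C$ has asymptotic variance less than one. So part (ii) shows that the factor in Theorem 4(iii) cannot be lowered in general.

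Part (i) is a bound of Alon–Boppana type [Nilli (1991)]. When $P$ is independent sampling and $A$ averages measure preserving maps with constant weights, it follows from a result of Shalom [see Pinochet Lobos and Pittet (2018), Theorem 3.1] and the work of Kesten (1959). Bounds for finite weighted graphs are given by Srivastava and Trevisan (2018) and Polyanskii and Sadykov (2023). The recursion in Lemma 5 is the usual one for first passage generating functions on a tree.

## 5. Proposals chosen before the target

The maps of Theorem 4 are built from $P$, and hence from $\pi$. A proposal is more useful if it serves many targets, with $\pi$ entering only through the acceptance step.

Let $\nu$ be sigma-finite and nonatomic, and let $Q(x,dy)=q(x,y)\nu(dy)$ be a proposal kernel with $q$ symmetric. For a target $\pi=\varphi\nu$, let $P$ be the Metropolis kernel for $Q$, with acceptance probability $\alpha(x,y)=\min\{1,\varphi(y)/\varphi(x)\}$. The same $\alpha$ gives detailed balance for any involution that preserves $\nu$.

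Call the target *$\eta$-flat* on a partition if $\varphi(x)\le e^\eta\varphi(x')$ whenever $x$ and $x'$ share a cell. For any $\nu$-reversible proposal $Q'$, the Metropolis kernel has Dirichlet form

$$
\frac12\iint\min\{\varphi(x),\varphi(y)\}\,(g(x)-g(y))^2\,\nu(dx)Q'(x,dy),\tag{10}
$$

which is increasing and homogeneous in $\varphi$. By replacing $\varphi$ with its infimum on each cell, a comparison of two such forms for $0$-flat targets extends to $\eta$-flat targets at the cost of a factor $e^\eta$.

**THEOREM 7.** *Let $Q$ be as above and let $\mathscr C$ be a partition.*

(i) *For every even $k>36$ there are $\nu$-preserving involutions $T_1,\dots,T_k$, depending only on $Q$ and $\mathscr C$, with the following property. For every $\eta\ge0$ and every $\eta$-flat target, the kernel (1) with $\alpha_i(x)=\alpha(x,T_i(x))$ satisfies*

$$
D_A\ge e^{-\eta}\Big(\frac12-\frac3{\sqrt k}\Big)D_P .
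$$

(ii) *Suppose $Q(x,C)\le\beta$ for all $x$ and all cells $C$. Let $Q'$ be a fixed proposal kernel with at most $k$ destinations, and let $c>0$. If for every $0$-flat target some reversible Metropolis–Hastings kernel $A$ with proposal $Q'$ satisfies $D_A\ge cD_P$, then*

$$
c\,\big(2-(k+2)\beta\big)\le1 .
$$

**PROOF.** For (i), let $l=k/2$. Refine $\mathscr C$ so that (6) holds for $q$ with $4\sqrt\delta\le1/\sqrt k$. Refinement preserves flatness, and by (10) it suffices to treat targets that are constant on the refined cells. For $g\in L^2(\pi)$ put $a^2=D_P(\bar g)$ and $b^2=\int\tilde g^2d\pi$. Since $\alpha\le1$ depends only on cells, $P$ satisfies (6) as well. Lemma 2 gives

$$
D_P(g)\le(1+1/\sqrt k)(a^2+b^2).\tag{11}
$$

Use the construction of Section 2 and Lemma 3 twice, with $\lambda=\nu$, $S=E\times E$ and $l$ generators. Each use gives $l$ involutions $\Phi\tau_i\Phi^{-1}$ of $E$. Let $D'$ and $D''$ be the Dirichlet forms of the two resulting mixtures, so that $2D_A=D'+D''$.

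The first time, let $J$ resample from $\nu$ within the current cell. These involutions preserve cells and are always accepted. For this $J$ we have $D^*(g\circ\Phi)=\int\tilde g^2d\nu$ for $g\in L^2(\nu)$. Applying (4) to $\sqrt\varphi\,g$ gives $D'(g)\ge(1-\rho_l)b^2$.

The second time, let $J$ have the density obtained by averaging $q$ over products of cells. Then $D''(\bar g)=a^2$. The bilinear form associated with $D''$ satisfies

$$
D''(\bar g,\tilde g)=\int\tilde g(\Phi(\omega))\,\frac1l\sum_{i=1}^lY_i\ \varphi(\omega_o)\,d\Lambda,\qquad Y_i=\alpha(\omega_o,\omega_{a_i})\big(\bar g(\omega_o)-\bar g(\omega_{a_i})\big).
$$

Given $\omega_o$, the $Y_i$ are independent and identically distributed. Their conditional mean depends only on the cell of $\omega_o$, so it contributes nothing to the integral. Also $\int Y_1^2\varphi(\omega_o)\,d\Lambda\le2a^2$, because $\alpha^2\le\alpha$. Hence $|D''(\bar g,\tilde g)|\le ab\sqrt{2/l}$. As $D''(\tilde g)\ge0$,

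$$
2D_A(g)\ge a^2+(1-\rho_l)b^2-2ab\sqrt{2/l}\ge(1-5/\sqrt k)(a^2+b^2).
$$

Together with (11), this proves (i).

For (ii), fix a cell $C$. Divide it into countably many pieces according to which other cells are charged by $Q'(x,\cdot)$. At most $k$ other cells are charged from each piece. Let $G$ be one piece, and let $V$ be a finite union of cells that includes $C$ and omits the other cells charged from $G$. Take $\pi$ proportional to $\nu$ restricted to $V$. By detailed balance, $A$ almost never moves from $G$ to a point outside $C$. So $D_A(1_G)\ge cD_P(1_G)$ implies

$$
\int_GQ'(x,C)\,\nu(dx)\ge c\int_GQ(x,V\setminus C)\,\nu(dx).
$$

Letting $V$ increase and summing over the pieces gives

$$
\int_CQ'(x,C)\,\nu(dx)\ge c\,(1-(k+1)\beta)\,\nu(C).
$$

Testing with $1_C$ instead, and letting $V$ increase to $E$, gives

$$
\int_CQ'(x,E\setminus C)\,\nu(dx)\ge c\,(1-\beta)\,\nu(C).
$$

Adding the last two inequalities proves (ii). $\square$

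Thus $1/2$ is the supremum of the efficiencies that a fixed number of target-free proposals can guarantee on arbitrarily fine partitions. If a smaller constant is acceptable, the maps can be written down.

Let $E=\mathbb R^d$ with $d$ even, let $\nu$ be Lebesgue measure, and let $Q(x,\cdot)$ be normal with mean $x$ and covariance $\sigma^2I$. Fix $\Delta>0$ and write $x=\Delta(n+u)$ with $n\in\mathbb Z^d$ and $u\in[0,1)^d$. Let $z$ be the quantile function of $\lfloor U+\sigma Z/\Delta\rfloor$, where $U$ is uniform on $[0,1]$ and $Z$ is an independent standard normal variable. This distribution is symmetric, so $z(1-t)=-z(t)$ for all but countably many $t$. Define, coordinate by coordinate,

$$
T_0(n,u)=(n+z(u),\,1-u),
$$

and let $T_0$ fix the exceptional null set. For $i=1,2,3$, let $T_i$ leave $n$ unchanged and multiply each pair $(u_{2j-1},u_{2j})$ by $M_i$ modulo one, where

$$
M_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad M_2=\begin{bmatrix}-1&2\\0&1\end{bmatrix},\qquad M_3=\begin{bmatrix}1&0\\2&-1\end{bmatrix}.
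$$

All four maps are piecewise affine involutions that preserve volume.

**PROPOSITION 8.** *Let $d$ be even and let $\log\varphi$ be Lipschitz with constant $L$. Let $A$ be the equal mixture of the Metropolis kernels for $T_0,\dots,T_3$. Then, for every $\sigma>0$,*

$$
D_P\le191\,e^{L\Delta\sqrt d}\,D_A .
$$

**PROOF.** The target is $L\Delta\sqrt d$-flat on the cubes of side $\Delta$. By (10), it suffices to prove $D_P\le191D_A$ when $\varphi$ is constant on the cubes.

The matrices $M_i$ act on the hyperbolic plane as the reflections in the sides of the ideal triangle with vertices $0,1,\infty$. They therefore generate the group $\Gamma$ with $k=3$. This group permutes the nonconstant characters of the torus $\mathbb R^d/\mathbb Z^d$. The stabilizer of such a character fixes a nonzero vector of $\mathbb Z^2$ under the transposed action, so it is solvable. A permutation representation with amenable stabilizers is weakly contained in the regular representation [Bekka, de la Harpe and Valette (2008), Appendices F and G]. By Kesten's bound, the average of the three maps has norm at most $\rho_3$ on the mean zero functions of each cube.

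Let $b^2=\int\tilde g^2d\pi$, and let $D_0$ be the Dirichlet form of the Metropolis kernel for $T_0$. The moves $T_1,T_2,T_3$ are always accepted, so

$$
D_A(g)\ge\tfrac14D_0(g)+\tfrac34(1-\rho_3)b^2 .
$$

By the choice of $z$, the map $T_0$ and the kernel $Q$ carry the same volume from any cube to any other. Hence $D_0(\bar g)=D_P(\bar g)$. Two uses of the triangle inequality give $D_P(g)^{1/2}\le D_0(g)^{1/2}+2\sqrt2\,b$. By the Cauchy–Schwarz inequality,

$$
D_P(g)\le\Big(4+\frac{32}{3(1-\rho_3)}\Big)D_A(g)\le191\,D_A(g).\qquad\square
$$

Combining an expander inside each cell with a move between cells is the replacement product of graph theory [Reingold, Vadhan and Wigderson (2002)]. The use of toral automorphisms as expanders goes back to Margulis (1973) and Gabber and Galil (1981). Murray and Elliott (2012) and Neal (2012) carry the uniform variates of a sampler as extra coordinates of its state.

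All the constructions in this note keep their supply of randomness in the fine structure of the state itself. The results therefore concern stationary chains in exact arithmetic, and they make no claim about computing time. The maps of Theorems 4 and 7 are only known to be measurable. It is not settled here whether the supremum in (3) is always attained, or whether Theorem 4 extends to samplers that update one coordinate at a time, with $k$ independent of the dimension.
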